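# A Short Proof of Finite-Time Tracking for Utkin Solutions of a Distributed Time-Varying Optimization Protocol

Claude

*Autonomous unpublished manuscript*

***Abstract*—Santilli, Furchì, Oliva and Gasparri proposed a discontinuous protocol for tracking, in finite time, the solution of a strictly convex quadratic program over a graph. The inequality constraints are linearly independent, and their right-hand side and the linear cost vary at a bounded rate. We give a short proof of the convergence theorem, in which one inner product and Fermat's rule replace Schur complements and nonsmooth stability theory. It yields the same settling-time bound under a weaker gain condition. The proof covers all Utkin (equivalent-control) solutions, that is, all trajectories whose velocities have the form used in the original proof. Some qualification of this kind is necessary: a two-agent example shows that the theorem is false if read as a statement about all Filippov solutions. Under the original assumptions, however, every initial state admits a trajectory that is a solution in both senses.**

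***Index Terms*—Time-Varying Optimization, Multi-Agent Systems, Finite-Time Tracking, Equivalent Control.**

## I. Introduction

Networked systems often have to follow the optimum of a problem whose data drift while it is being solved. Smooth dynamics can keep the tracking error bounded [2], whereas discontinuous dynamics can remove it in finite time. Santilli, Furchì, Oliva and Gasparri [1], extending [3], designed a protocol of the second kind for quadratic programs whose matrices are compatible with a communication graph. Their main result [1, Theorem 4] states that, for a large enough gain, the 1-norm $V$ of the Karush–Kuhn–Tucker (KKT) residual vanishes from time $V(0)/\epsilon$ onward, where $\epsilon>0$ is a design parameter. We know of no other proof of this result. Recent finite-time KKT solvers such as [4] use different residuals and dynamics.

The argument in [1] writes each velocity as a switching matrix times a sign vector, with switches and signs taking intermediate values at their discontinuities. Trajectories with such velocities are solutions in the sense of Utkin [5], [6, §4], [7]. In [1] every Filippov solution is taken to be of this kind, but that is not always so. We therefore state the solution concept explicitly, and contribute the following:

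a) We prove the theorem for all Utkin solutions, with fewer assumptions and without the factor $\sqrt n$ in the gain. The complete proof is in Section V-A, and Table I compares it with the original.

b) Under the assumptions of [1], we show that every initial state admits a Filippov solution that is also a Utkin solution. We also obtain the conclusion for every Filippov solution that spends zero time at nonoptimal points where a multiplier and its slack both vanish.

c) We exhibit a Filippov solution that meets all hypotheses of [1, Theorem 4] and never converges.

Items b) and c) settle the scope of the theorem and are not used in its proof.

| | Proof in [1] | Present proof |
|---|---|---|
| Invertibility | Schur complement, permutation, Sylvester's criterion | One inner product |
| Derivative of $V$ | Generalized gradients and Jacobians, set-valued chain rule | Fermat's rule |
| Settling time | Nonsmooth Lyapunov theorem and integration | Integration |
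| Gain | $\alpha\rho^2>\sqrt n(\kappa_b+\kappa_\varphi)+\epsilon$ | $\alpha\rho^2\ge(\kappa_b^2+\kappa_\varphi^2)^{1/2}+\epsilon$ |

TABLE I: Ingredients of the two proofs.

The protocol, the function $V$ and the constant $\rho$ are due to [1], and our tools also have precedents. The sign argument in Lemma 1 is standard in complementarity theory [8]. Lemma 2 is an elementary instance of the chain rule along curves, found in Brézis [9] for convex functions and developed by Valadier and by Bolte and Pauwels (see [10]). Our existence proof uses that rule to obtain strong convergence of velocities, as in [11], [12].

## II. Notation and Preliminaries

We write $(u,v)$ for a stacked column vector, $\|\cdot\|$ for the Euclidean norm and $\sigma_{\min}$ for the least singular value. On vectors, $\min$ and $\operatorname{sign}$ act entrywise, with $\operatorname{sign}(0)=0$. The set $\operatorname{SIGN}(u)$ consists of the vectors $\eta$ with entries in $[-1,1]$ such that $\eta_i=\operatorname{sign}(u_i)$ whenever $u_i\ne0$. A *curve* is a locally absolutely continuous function on $[0,\infty)$.

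*Definition 1 (Filippov Solution):* A curve $z$ is a Filippov solution of $\dot z=f(z,t)$ if $\dot z\in K[f](z,t)$ almost everywhere (a.e.), where

$$K[f](z,t)=\bigcap_{\delta>0}K_\delta(z,t),\qquad K_\delta(z,t)=\bigcap_{H\text{ null}}\overline{\operatorname{co}}\,f(B(z,\delta)\setminus H,t),$$

and $B(z,\delta)$ is an open ball.

The following classical fact is needed only in Section V-B.

*Proposition 1 (Convex Inclusions [13, Ch. 2]):* Let $G:\mathbb R^N\times[0,\infty)\to2^{\mathbb R^N}$ have a closed graph and nonempty convex values contained in a fixed ball. Then from every initial state there is a curve with $\dot z\in G(z,t)$ a.e.

## III. Problem Statement

*Problem 1:* Given $Q\in\mathbb R^{n\times n}$ and $A\in\mathbb R^{m\times n}$, reach in finite time, and then follow, the minimizer $x^*(t)$ and the Lagrange multiplier $\zeta^*(t)$ of

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+\varphi(t)^Tx\quad\text{s.t.}\quad Ax\ge b(t).$$

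*Assumption 1:* $Q=Q^T\succ0$.

*Assumption 2:* $\operatorname{rank}A=m$.

*Assumption 3:* The signals $b$ and $\varphi$ are curves with $\|\dot b\|\le\kappa_b$ and $\|\dot\varphi\|\le\kappa_\varphi$ a.e.

These assumptions are in force throughout, and we set $\kappa=(\kappa_b^2+\kappa_\varphi^2)^{1/2}$.

*Remark 1:* Assumptions 1–3 follow from [1, Assumptions 2–4]. The conditions of [1] on the graph, the sparsity pattern and the agents' knowledge serve the distributed implementation and play no role in convergence. The condition $Q-A^TA\succ0$ of [1, Assumption 6] is used here only to construct a convergent Filippov solution.

## IV. Frozen-Time Optimality Condition

For $z=(\zeta,x)\in\mathbb R^{m+n}$, define the residual $h(z,t)=(w,g)$ by

$$w=\min\{\zeta,\,Ax-b(t)\},\qquad g=Qx+\varphi(t)-A^T\zeta .$$

*Proposition 2 (cf. [1, Section IV]):* For each $t$, the pair $z^*(t)=(\zeta^*(t),x^*(t))$ exists and is the only zero of $h(\cdot,t)$.

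*Proof:* The program is feasible because $A$ is onto, and it has a unique minimizer because $Q\succ0$. For a convex quadratic cost with affine constraints, the KKT conditions are necessary and sufficient, and they read $h=0$. Since $A^T$ is injective, $g=0$ determines the multiplier. ∎

## V. Analysis of the Distributed Algorithm

Let $\mathbb D$ be the set of diagonal $m\times m$ matrices with entries in $[0,1]$. For $S\in\mathbb D$, put

$$M_S=\begin{bmatrix}I_m-S&-A\\A^TS&Q\end{bmatrix}.$$

Let $y(z,t)=Ax-b(t)-\zeta$, and let $\mathbb S(z,t)$ be the set of $S\in\mathbb D$ with $S_{ii}=1$ when $y_i<0$ and $S_{ii}=0$ when $y_i>0$. Denote by $S^\circ(z,t)$ its element with $S_{ii}=1$ when $y_i=0$. The protocol [1, Eq. (8)], with gain $\alpha>0$, is

$$\dot z=f(z,t)=-\alpha\,M_{S^\circ(z,t)}\operatorname{sign}(h(z,t)).\tag{1}$$

*Definition 2 (Utkin Solution):* A curve $z$ is a Utkin solution of (1) if, for almost every $t$,

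$$\dot z\in F(z,t)=\{-\alpha M_S\eta:\ S\in\mathbb S(z,t),\ \eta\in\operatorname{SIGN}(h(z,t))\}.\tag{2}$$

These are the velocities used in the original proof; see [1, Eqs. (22)–(24)]. The definition allows sliding motions and includes every curve that satisfies (1) a.e.

### A. Convergence Analysis

*Lemma 1:* The constant $\rho=\min_{S\in\mathbb D}\sigma_{\min}(M_S)$ is positive.

*Proof:* As $\mathbb D$ is compact, it suffices to show that each $M_S$ is injective. If $M_S(u,v)=0$, then $Av=(I_m-S)u$ and $Qv=-A^TSu$, so

$$v^TQv=-(Av)^TSu=-\sum_iS_{ii}(1-S_{ii})u_i^2\le0 .$$

Hence $v=0$, which leaves $u=Su$ and $A^Tu=0$. By Assumption 2, $u=0$. ∎

*Lemma 2:* Let $z$ be any curve, and write $h(t)=h(z(t),t)$ and $V(t)=\|h(t)\|_1$. For almost every $t$, the identities

$$\dot h=M_S^T\dot z+d_S,\qquad\dot V=\eta^T\dot h,\qquad\text{where }d_S=(-S\dot b,\dot\varphi),\tag{3}$$

hold for all $S\in\mathbb S(z(t),t)$ and all $\eta\in\operatorname{SIGN}(h(t))$.

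*Proof:* The functions $h$ and $V$ are Lipschitz functions of $(z,b,\varphi)$, so they are curves. Fix a time $t>0$ at which all five are differentiable, and fix $S$ and $\eta$ as in the statement. The inequalities

$$w\le(I_m-S)\zeta+S(Ax-b),\qquad\eta^Th\le V$$

hold at all times and are equalities at time $t$. By Fermat's rule, the two sides of each have the same derivative at $t$. Together with $\dot g=-A^T\dot\zeta+Q\dot x+\dot\varphi$, this is (3). ∎

We may thus differentiate $V$ using the same pair $(S,\eta)$ that produces the velocity, and a square appears.

*Theorem 1:* Let Assumptions 1–3 hold, let $\epsilon>0$, and suppose that

$$\alpha\ge\frac{\kappa+\epsilon}{\rho^2}.\tag{4}$$

Let $z$ be a Utkin solution of (1) or, more generally, a curve satisfying (2) at almost every time at which $h\neq0$. Then

$$V(t)\le\max\{V(0)-\epsilon t,\,0\}\qquad\text{for all }t\ge0.\tag{5}$$

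In particular, $h(z(t),t)=0$ for all $t\ge T_{\max}=\|h(z(0),0)\|_1/\epsilon$.

*Proof:* At almost every time with $V>0$, write $\dot z=-\alpha M_S\eta$ as in (2). Some entry of $\eta$ is $\pm1$, so $\|\eta\|\ge1$. Since $\|d_S\|\le\kappa$, Lemma 2 gives

$$\dot V=-\alpha\|M_S\eta\|^2+\eta^Td_S\le-(\alpha\rho^2-\kappa)\|\eta\|^2\le-\epsilon .$$

At almost every time with $V=0$, Lemma 2 with $\eta=0$ gives $\dot V=0$. Therefore $V$ is nonincreasing. If $V(t)>0$, then $V>0$ on $[0,t]$, and integration yields $V(t)\le V(0)-\epsilon t$. ∎

*Corollary 1:* Under the hypotheses of [1, Theorem 4], every Utkin solution satisfies $z(t)=z^*(t)$ for all $t\ge T_{\max}$.

*Proof:* The gain condition there is $\alpha\rho^2>\sqrt n(\kappa_b+\kappa_\varphi)+\epsilon$, which implies (4). Apply Theorem 1 and Proposition 2. ∎

### B. Filippov Solutions and Existence

The convergence proof is complete. We now relate the two solution concepts and show that solutions exist. For $\eta=(\theta,\gamma)\in\mathbb R^m\times\mathbb R^n$, we have

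$$M_S\eta=(p-A\gamma,\ A^Tq+Q\gamma),\qquad(p_i,q_i)=\theta_i\,(1-S_{ii},\,S_{ii}).\tag{6}$$

Call $(z,t)$ *degenerate* if $\zeta_i=(Ax-b(t))_i=0$ for some $i$, or equivalently if $w_i=y_i=0$ for some $i$.

*Proposition 3:* At every nondegenerate point, $K[f](z,t)\subseteq F(z,t)$. Hence, under (4), the bound (5) holds for every Filippov solution that is both degenerate and nonoptimal only on a null set of times.

*Proof:* Nonzero entries of $y$ and $h$ keep their signs near $z$, so $f(z',t)\in F(z,t)$ for $z'$ near $z$. At a nondegenerate point, for each $i$ at most one of $\theta_i$ and $S_{ii}$ is free to vary. By (6), $F(z,t)$ is then a linear image of a product of segments. It is therefore compact and convex, and contains $K[f](z,t)$. Theorem 1 gives the second claim. ∎

*Proposition 4:* From every initial state there is a Utkin solution of (1). If $Q-A^TA\succ0$, it can be chosen to be a Filippov solution as well.

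*Proof: Step 1 (approximation).* Fix $c\in\mathbb R^{m+n}$ with no zero entry. Let $\langle\cdot\rangle_k$ denote the average over $\tau\in[-1/k,1/k]$, and set $N_k(u)=\langle\|u+\tau c\|_1\rangle_k$. These functions are $C^1$ and converge uniformly to $\|\cdot\|_1$. Their gradients are $\nabla N_k(u)=\langle\operatorname{sign}(u+\tau c)\rangle_k$, with $i$-th entry $ku_i/|c_i|$ clipped to $[-1,1]$.

Since $M_S$ is affine in $S$, Proposition 1 provides curves $z_k$ from the given initial state such that, a.e.,

$$\dot z_k=-\alpha M_{S_k}\eta_k,\qquad S_k\in\mathbb S(z_k,t),\qquad\eta_k=\nabla N_k(h(z_k,t)).$$

They share a Lipschitz constant. Along a subsequence, $z_k\to z$ locally uniformly and $\dot z_k\to\dot z$ weakly in $L^2(0,T)$ for every $T$.

*Step 2 (the limit is a Utkin solution).* For almost every $t$, and all $k$ large enough depending on $t$, we have $S_k\in\mathbb S(z(t),t)$ and $\eta_k\in\operatorname{SIGN}(h(z(t),t))$. Indeed, nonzero entries of $y$ and $h$ eventually keep their signs, and the corresponding entries of $\eta_k$ saturate. In particular, $\dot z_k(t)\in F(z(t),t)$ for such $k$.

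Put $V_k(t)=N_k(h(z_k(t),t))$. For the same $t$ and $k$, Lemma 2 applied to $z$ and to $z_k$ gives

$$\alpha(\dot V-\dot V_k)=\alpha\,\eta_k^TM_{S_k}^T(\dot z-\dot z_k)=\dot z_k^T(\dot z_k-\dot z).$$

The two outer expressions are measurable and uniformly bounded, and $V_k\to V$ pointwise. Dominated convergence, applied to their difference, yields $\int_0^T\dot z_k^T(\dot z_k-\dot z)\,dt\to0$. Weak convergence gives $\int_0^T\dot z^T(\dot z_k-\dot z)\,dt\to0$. Subtracting, $\dot z_k\to\dot z$ in $L^2(0,T)$ for every $T$, hence a.e. along a further subsequence. Since $F(z(t),t)$ is closed, (2) follows.

*Step 3 (the limit is a Filippov solution for a suitable $c$).* Suppose $Q-A^TA\succ0$. No row of $A$ or of $Q-A^TA$ vanishes, so there is $e\in\mathbb R^n$ for which $c=(Ae,(Q-A^TA)e)$ has no zero entry. Use this $c$ above. With $r=(Ae,e)$ we have, identically,

$$y(z+\tau r,t)=y(z,t),\qquad h(z+\tau r,t)=h(z,t)+\tau c .$$

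Consequently $S_k\in\mathbb S(z_k+\tau r,t)$ for all $\tau$, and

$$\dot z_k=\big\langle-\alpha M_{S_k}\operatorname{sign}(h(z_k+\tau r,t))\big\rangle_k.\tag{7}$$

For all but finitely many $\tau$, the residual has no zero entry at $z'=z_k(t)+\tau r$, so its sign is constant near $z'$. As $y(\cdot,t)$ is affine and onto, $S^\circ(\cdot,t)$ equals each vertex of the cube $\mathbb S(z',t)$ on open sets arbitrarily close to $z'$. The integrand in (7) therefore lies in $K[f](z',t)$.

Fix $\delta>0$. For large $k$, all these points $z'$ lie in $B(z(t),\delta)$, so $K[f](z',t)\subseteq K_\delta(z(t),t)$. The latter set is closed and convex. It thus contains the average $\dot z_k(t)$ and the limit $\dot z(t)$. As $\delta$ is arbitrary, $\dot z\in K[f](z,t)$ a.e. ∎

Under the hypotheses of [1, Theorem 4], every initial state therefore admits a Filippov solution satisfying (5).

## VI. A Counterexample for Arbitrary Filippov Solutions

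Consider two agents joined by an edge, with constant data

$$Q=6I_2,\qquad A=\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad b=(1,0),\qquad\varphi=(0,0).$$

The matrix $A$ is invertible and

$$Q-A^TA=\begin{bmatrix}1&-2\\-2&5\end{bmatrix}\succ0,$$

so the assumptions of [1] hold with any $\kappa_b,\kappa_\varphi>0$.

*Proposition 5:* For these data and every $\alpha>0$, the constant curve $z\equiv0$ is a Filippov solution of (1), and $V\equiv1$ along it.

*Proof:* We have $h(0,t)=(-1,0,0,0)$. Near the origin $y_1<0$ and $w_1<0$, so $(p_1,q_1)=(0,-1)$, and (6) becomes

$$f=-\alpha\,(-\gamma_1,\ \ p_2-2\gamma_1-\gamma_2,\ \ -1+2q_2+6\gamma_1,\ \ q_2+6\gamma_2),\tag{8}$$

with $\gamma=\operatorname{sign}(g)$. The four linear forms

$$\zeta_2,\qquad s=2x_1+x_2,\qquad g_1=6x_1-\zeta_1-2\zeta_2,\qquad g_2=6x_2-\zeta_2$$

are independent. The pair $(p_2,q_2)$ equals $(\operatorname{sign}\zeta_2,0)$ when $\zeta_2<s$, and $(0,\operatorname{sign}s)$ when $s<\zeta_2$. Hence each combination of

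$$(p_2,q_2)\in\{(\pm1,0),(0,\pm1)\},\qquad\gamma\in\{-1,1\}^2$$

occurs on a nonempty open cone with apex at the origin. Expression (8) is affine in these parameters, so $K[f](0,t)$ contains its value whenever $|p_2|+|q_2|\le1$ and $\gamma\in[-1,1]^2$. The choice

$$p_2=-\tfrac1{12},\qquad q_2=\tfrac12,\qquad\gamma=\left(0,-\tfrac1{12}\right)$$

meets these bounds and makes (8) vanish. Thus $0\in K[f](0,t)$ for all $t$. ∎

*Remark 2:* The step of [1] that fails here is the removal of the convex hull after its Eq. (21). In (6) one always has $p_iq_i\ge0$, which is the sign property behind Lemma 1. At a degenerate point, convexification also admits $p_iq_i<0$, as in the example. For a gain satisfying (4), Proposition 4 gives a second Filippov solution from the origin, and that one does reach the optimum $x^*=(1,0)$, $\zeta^*=(6,0)$.

## VII. Conclusions and Future Work

For Utkin solutions, the finite-time tracking theorem of [1] follows from the invertibility of $M_S$ and the identity $\dot V=-\alpha\|M_S\eta\|^2+\eta^Td_S$, each proved in a few lines. Under the original hypotheses, the conclusion holds for at least one Filippov solution from every initial state, but it can fail for others. It would be useful to characterize the pairs $(Q,A)$ for which all Filippov solutions converge, and to determine whether sampled implementations can remain near the spurious equilibrium of Section VI.
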